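# Vocabulary-Free LLM Tampering Detection: Catching Providers Without Learning Their Hidden Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

An honest provider of an open-weight LLM may hide its temperature, its truncation rules, and a separate logit bias for every token. Existing tests that provably tolerate all of these inspect a few contexts and have only long-run guarantees. We give a finite-sample test that detects every configuration that is $\varepsilon$-far, on a workload chosen by the user, from all settings of the hidden parameters. Its query cost does not depend on the vocabulary size, the workload size, or the number of hidden biases. It uses $\widetilde O(WB^2/\varepsilon^4)$ one-token queries, or $\widetilde O(WB^2/\varepsilon^2)$ if log-probabilities are returned. Here $W$ bounds the rank of almost all served tokens under the expected model, and $B$ bounds their bias. For top-$k$, top-$p$ and similar decoders, arbitrary real biases are allowed, and a secret green-list watermark is tolerated at no extra cost. The test follows a random walk along which an honest bias telescopes and any other change accumulates. We also prove that $\Omega(W/\varepsilon^2)$ queries and a polynomial dependence on $B$ are necessary, and that two unrelated hidden bias tables make detection exponentially hard.

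## 1 Introduction

**Problem context.** A user who pays for an open-weight model wants to know whether that model is being served. The difficulty is that honest decoding choices also change the output distribution.

Model equality tests compare an API with a specified reference (Gao et al., 2025; Zhu et al., 2026). Price et al. (2026) estimate the distance between two given models at a cost governed by their support sizes. Other methods allow an unknown temperature (Hu et al., 2025), set budgets against enrolled substitutes (Zhang et al., 2026), or calibrate over a finite pool of decoders (Mei et al., 2026).

The closest work is Anonymous (2026). It observes that truncation preserves the ratios of surviving tokens, and that a hidden bias cancels when the same token pair is measured in two contexts. The resulting tests have a vanishing long-run false-positive rate (FPR). Their true-positive rate (TPR) is proved only under an absolutely continuous prior on the tampering. That paper leaves open both finite-sample bounds and the conditions under which a test cannot be spoofed.

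A test that catches every substantial change faces two obstacles. First, learning the bias means learning $V$ numbers, where $V$ is the vocabulary size, and a watermark adds far more. Second, cancelling the bias requires a cycle of contexts linked by served tokens. Such cycles can be long, and truncation hides the links. We show that neither learning nor cancelling is needed.

**Contributions.** Our main result is the *Walk Test* (Theorem 6). For every expected model and workload, it has FPR at most $\delta$, and TPR at least $1-\delta$ against every $\varepsilon$-tampered stateless provider, including one designed with full knowledge of the test. The rank $W$ can be measured before the test is run. For the usual truncation rules, $B$ follows from the range of the tempered logits (Corollary 7). Theorem 8 gives four lower bounds that explain the form of this guarantee. The results are theoretical, and the constants are large.

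The main tool is Theorem 2: if sums along a reversible walk rarely leave a fixed interval, then the summand is close to a gradient. The bound involves neither the number of states nor the mixing time. It is a quantitative, reversible counterpart of the theorem that tight cocycles are coboundaries (Moore and Schmidt, 1980). Its proof uses the martingale decomposition familiar from Kipnis and Varadhan (1986).

With constant logits, our problem becomes testing a multinomial logit model. For passively collected data, its cost grows with the number of items (Seshadri and Ugander, 2019; Makur and Singh, 2025). Constantly many queries suffice when every pair of items can be compared (Georgakopoulos and Tyros, 2016). On general graphs, random-walk testers for related consistency properties close cycles, using about the square root of the number of vertices in queries (Goldreich and Ron, 1999; Yoshida, 2026).

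## 2 Problem Setting

### 2.1 Threat Model

The user fixes a *workload*: a distribution $\mu$ on a finite set of contexts, such as all prefixes in a conversation log. We assume the following.

1. The user can compute the expected model's logits $z_x(t)$ for every context $x$ and token $t$. Only API queries are charged.
2. A query submits a context $x$ and returns one token.
3. The provider is *stateless*: each answer is an independent draw from a fixed distribution $q_x$.

### 2.2 Threat Model Discussion

The family $q=(q_x)$ is arbitrary. It may come from substitution, fine-tuning, quantization, an injected prompt, random routing, or a rule that serves the true model on prompts that look like probes. It may depend on $\mu$ and on the test, though not on the user's random choices. Auditing positions after the first requires an API that continues a supplied prefix.

### 2.3 Standard Sampling Parameters

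The user specifies *features* $\phi(x,t)\in\mathbb R^d$ and a *key* $\kappa(x,t)$ taking values in a finite set. A configuration $p$ is **standard** if

$$p_x(t)\ \propto\ \exp\big(\theta\cdot\phi(x,t)+b(\kappa(x,t))\big)\,\mathbf 1\{t\in S_x\} \tag{1}$$

for some $\theta\in\mathbb R^d$, some real table $b$, and some nonempty *masks* $S_x$. All three are hidden. We call the exponent the *score* of $t$.

Taking $\phi=z$ and $\kappa(x,t)=t$ gives temperature and logit bias, with $b$ equal to the bias divided by the temperature. The masks cover all truncation rules and grammar constraints. Four more features cover the frequency, presence and repetition penalties, with the last acting on raw logits. These are the count of $t$ in $x$, the indicator that this count is positive, and that indicator times the positive and negative parts of $z_x(t)$.

Taking $\kappa(x,t)$ to be $t$ together with the last $k$ tokens of $x$ also covers every green-list watermark with window $k$ (Kirchenbauer et al., 2023). The table then has $V^{k+1}$ entries, and the user needs to know only $k$. A finer key enlarges the standard class, so it is useful only if keys recur in the workload.

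## 3 Definitions and Conventions

**Distance.** Let $H^2(q_x,p_x)=1-\sum_t\sqrt{q_x(t)p_x(t)}$ and $\operatorname{dist}(q,p)^2=\mathbb E_{x\sim\mu}H^2(q_x,p_x)$. Total variation distance is at most $\sqrt2\,H$. Unless stated otherwise, $x\sim\mu$ and $t\sim q_x$.

**Shortlists.** The user chooses sets $L_x$ of at most $W$ tokens, normally those with the largest expected logits. Let $K=\mathbb E|L_x\cap\operatorname{supp}q_x|$, so that $K\le W$. We call $q$ **covered** if $\Pr(t\notin L_x)\le\varepsilon^2/4$.

*Remark.* Coverage can be arranged. Make $\lceil32\varepsilon^{-2}\ln(1/\delta)\rceil$ queries from $\mu$, and let $W$ be the least rank exceeded by at most an $\varepsilon^2/8$ fraction of the answers. By a Chernoff bound, $q$ is then covered with probability at least $1-\delta$.

**Tampered and untampered.** We call $q$ **$\varepsilon$-tampered** if $\operatorname{dist}(q,p)\ge\varepsilon$ for every standard $p$. We call $q$ **$(B,\eta)$-untampered** if some standard $p$, with table $b$, satisfies

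$$\operatorname{dist}(q,p)\le\eta\qquad\text{and}\qquad \Pr\big(t\in L_x,\ |b(\kappa(x,t))|>B\big)\le\eta^2 .$$

This includes every standard configuration with $|b|\le B$, whatever its $\theta$ and masks. It also leaves room for numerical error.

**Reversible walks.** Let $e$ be a random labelled edge on a finite vertex set, with tail $e^-$ and head $e^+$. Suppose that an involution $e\mapsto\bar e$ exchanges tail and head and preserves the law of $e$. Both endpoints then have the same law $\pi$.

The *walk* $e_1,e_2,\dots$ starts with a copy of $e$, and draws $e_{i+1}$ from the law of $e$ conditioned on having tail $e_i^+$. It is stationary, and $(\bar e_\ell,\dots,\bar e_1)$ has the same law as $(e_1,\dots,e_\ell)$.

A real function $g$ on edges is *antisymmetric* if $g(\bar e)=-g(e)$. An example is the gradient $\nabla b(e)=b(e^+)-b(e^-)$. We write $Y_\ell(g)=\sum_{i=1}^\ell g(e_i)$.

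## 4 General Form of the Detection Method

Throughout this section, $g$ is antisymmetric. The sums of a bounded gradient stay bounded because they telescope. We first show that small errors do not spoil this, and then prove a converse.

### 4.1 Small Errors Accumulate Slowly

The following is the standard Markov-type argument (Ball, 1992).

**Lemma 1.** *We have $\mathbb E\,Y_\ell(g)^2\le\ell\,\mathbb E g^2$ and $\Pr(|Y_\ell(g)|>1)\le\ell\,\mathbb E\min(1,g^2)$.*

*Proof.* For the first claim, assume $\mathbb Eg^2<\infty$. The transition operator $P$ on vertices is a self-adjoint contraction of $L^2(\pi)$. Put $u(v)=\mathbb E[g\mid e^-=v]$. Reversal gives $\mathbb E[g\mid e^+=v]=-u(v)$, so

$$\sum_{j=i+1}^{\ell}\mathbb E[g(e_i)g(e_j)]=-\big\langle u,(I+P+\dots+P^{\ell-i-1})u\big\rangle_\pi\le0 .$$

The inequality holds because $1+s+\dots+s^n\ge0$ on $[-1,1]$. Expanding the square proves the first claim. For the second, apply the first claim and Markov's inequality to $g\mathbf 1\{|g|\le1\}$, and take a union bound over the events $|g(e_i)|>1$. □

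### 4.2 Core Formal Guarantee

**Theorem 2 (Confined sums come from gradients).** *Let $\tau\ge1$ and let $J\ge1$ be an integer. Suppose that*

$$\Pr(|Y_\ell(g)|>\tau)\le \ell\,2^{-J}\qquad\text{for }\ell=1,2,4,\dots,2^{J-1}.$$

*Then some vertex function $b$ satisfies $\mathbb E\min\big(1,(g-\nabla b)^2\big)\le17J^2\tau^2\,2^{-J}$.*

*Proof.* Put $\alpha=2^{-J}$. The hypothesis also holds, trivially, at $\ell=2^J$. Let $g_0=g\mathbf 1\{|g|\le\tau\}$, choose $b$ to minimize $\mathbb E(g_0-\nabla b)^2$, and set

$$f=g_0-\nabla b,\qquad D^2=\mathbb Ef^2 .$$

For every vertex function $\psi$, optimality and antisymmetry give $0=\mathbb E[f\nabla\psi]=-2\mathbb E[f\psi(e^-)]$. Hence $\mathbb E[f\mid e^-]=0$. Thus $F_\ell=Y_\ell(f)$ is a martingale, and $\mathbb EF_\ell^2=\ell D^2$.

Define

$$Z_\ell=Y_\ell(g)\,\mathbf 1\{|Y_\ell(g)|\le\tau\},\qquad a_\ell=\frac{\mathbb E[Z_\ell F_\ell]}{\ell}.$$

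Then $a_1=\mathbb E[g_0f]=D^2$, while Cauchy–Schwarz gives $a_{2^J}\le\tau D\sqrt\alpha$. It remains to compare consecutive scales.

Split a walk of length $2\ell$ into halves. Let $Z',F'$ and $Z'',F''$ be the corresponding quantities for the two halves. The martingale property gives $\mathbb E[Z'F'']=0$, and reversing the walk gives $\mathbb E[Z''F']=0$. Since $F_{2\ell}=F'+F''$,

$$2\ell\,(a_\ell-a_{2\ell})=\mathbb E\big[(Z'+Z''-Z_{2\ell})F_{2\ell}\big].$$

The factor $Z'+Z''-Z_{2\ell}$ vanishes unless one of the three sums exceeds $\tau$ in absolute value. That event has probability at most $4\ell\alpha$. On it, one of the three terms is zero, so the factor is at most $2\tau$ in absolute value. Cauchy–Schwarz therefore gives

$$a_\ell-a_{2\ell}\le\frac{2\tau\sqrt{4\ell\alpha}\cdot D\sqrt{2\ell}}{2\ell}=2\sqrt2\,\tau D\sqrt\alpha .$$

Summing over the $J$ scales yields $D^2\le(2\sqrt2J+1)\tau D\sqrt\alpha$, so $D^2\le16J^2\tau^2\alpha$. Finally, $g\ne g_0$ with probability at most $\alpha$. □

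*Remark.* The theorem needs no moment assumption on $g$, and the graph may be disconnected. Both points matter because the provider controls the walk.

## 5 Theoretical Properties of Model Configurations

### 5.1 The Walk of a Served Model

We estimate log-probabilities by inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). Query $x$ until $t$ appears, and if this takes $N$ queries, report $-\sum_{k<N}1/k$. With $y=1-q_x(t)$, the report has mean $-\sum_k y^k/k=\ln q_x(t)$ and second moment

$$\sum_{j,k\ge1}\frac{y^{\max(j,k)}}{jk}=\ln^2q_x(t)+\sum_{k\ge1}\frac{y^k}{k^2}.$$

An average of $R$ reports is therefore unbiased, has variance at most $2/R$, and costs $R/q_x(t)$ queries in expectation.

The vertices of our walk are the keys and one extra vertex $\bot$. To define the random edge, draw $x\sim\mu$ and then $t,t'$ independently from $q_x$.

- If $t\notin L_x$, the edge is an *idle* loop at $\bot$.
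- If $t\in L_x$ and $t'\notin L_x$, it is an idle loop at $\kappa(x,t)$.
- Otherwise it goes from $\kappa(x,t)$ to $\kappa(x,t')$. Its label consists of $x,t,t'$ and independent $R$-report estimates $\hat l,\hat l'$ of $\ln q_x(t)$ and $\ln q_x(t')$.

Reversal fixes idle loops and otherwise exchanges $(t,\hat l)$ with $(t',\hat l')$. It preserves the law of the edge. Define the antisymmetric function

$$g_\theta(e)=\big(\hat l'-\theta\cdot\phi(x,t')\big)-\big(\hat l-\theta\cdot\phi(x,t)\big),$$

with $g_\theta=0$ on idle loops.

**Lemma 3 (Cost of a step).** *For every provider, the user can sample this walk exactly with at most $W+1+2RK$ expected queries per edge.*

*Proof.* The first edge is sampled from its definition, and a walk at $\bot$ needs no queries. At a key $v$, let

$$X_v=\{x:\kappa(x,t)=v\text{ for some }t\in L_x\}.$$

The user knows this set. Repeatedly draw $x$ from $\mu(\cdot\mid X_v)$ and query it once, until the answer $t$ lies in $L_x$ and has key $v$. The accepted pair has the required conditional law. Each attempt succeeds with probability $\pi(v)/\mu(X_v)$. Since the current vertex has law $\pi$, the expected number of attempts is

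$$\sum_{v\ne\bot:\ \pi(v)>0}\pi(v)\,\frac{\mu(X_v)}{\pi(v)}\ \le\ \mathbb E|L_x|\ \le\ W .$$

One more query gives $t'$. The expected cost of the two estimates is

$$\mathbb E_x\sum_{t,t'\in L_x\cap\operatorname{supp}q_x}q_x(t)q_x(t')\Big(\frac R{q_x(t)}+\frac R{q_x(t')}\Big)\le2RK.\qquad\square$$

For any $\theta$ and any table $b$, put

$$\rho(x,t)=\ln q_x(t)-\theta\cdot\phi(x,t)-b(\kappa(x,t)).$$

Then

$$g_\theta=\nabla b+w+\zeta,\qquad \mathbb E\zeta^2\le4/R. \tag{2}$$

Here $w=\rho(x,t')-\rho(x,t)$, and $\zeta$ is the difference of the two estimation errors. Both are set to zero on idle loops, and both are antisymmetric.

Fix $B\ge1$. We say that a walk of length $\ell$ **escapes under $\theta$** if $|Y_\ell(g_\theta)|>4B$.

### 5.2 Untampered Configurations Rarely Escape

**Lemma 4.** *If $q$ is $(B,\eta)$-untampered, then there is a $\theta$ under which, for every $\ell$, a walk of length $\ell$ escapes with probability at most $\ell\,\big(54\eta^2+4/(RB^2)\big)$.*

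*Proof.* Take $p,\theta,b$ from the definition, and set $b(\bot)=0$. Let $\xi(x,t)=\ln(q_x(t)/p_x(t))$, which is $+\infty$ off the mask. For all $s\in(-\infty,\infty]$,

$$|1-e^{-s/2}|\ge(1-e^{-1/2})\min(1,|s|).$$

Also $\mathbb E(1-e^{-\xi/2})^2\le2\operatorname{dist}(q,p)^2$. Hence $\mathbb E\min(1,\xi^2)\le13\eta^2$.

On a non-idle edge with $t,t'\in S_x$, the normalizing constant in (1) cancels, so $w=\xi(x,t')-\xi(x,t)$. In every case, therefore,

$$\min(1,w^2)\le2\min(1,\xi(x,t)^2)+2\min(1,\xi(x,t')^2),$$

and $\mathbb E\min(1,w^2)\le52\eta^2$.

By (2), an escape requires that $|b|>B$ at an endpoint of the walk, or that $|Y_\ell(w)|>1$, or that $|Y_\ell(\zeta)|>B$. The first event has probability at most $2\eta^2$. By Lemma 1, the other two have probabilities at most $52\ell\eta^2$ and $4\ell/(RB^2)$. □

### 5.3 Consistent Ratios Imply Closeness

**Lemma 5.** *If $q$ is covered and some $\theta,b$ give $\mathbb E\min(1,w^2)<\varepsilon^2/2$, then $q$ is not $\varepsilon$-tampered.*

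*Proof.* An edge is idle with probability at most $\varepsilon^2/2$. So for independent $t,t'\sim q_x$,

$$\mathbb E\min\big(1,(\rho(x,t')-\rho(x,t))^2\big)<\varepsilon^2 .$$

By averaging, we can choose $t_x\in\operatorname{supp}q_x$ for each $x$ so that $s_x(t)=\rho(x,t)-\rho(x,t_x)$ satisfies $\mathbb E\min(1,s_x(t)^2)<\varepsilon^2$. Let

$$S_x=\{t\in\operatorname{supp}q_x:|s_x(t)|\le1\},$$

which contains $t_x$. Let $p$ be the standard configuration with these masks and the given $\theta,b$.

The unit vector $\sqrt{p_x}$ is a multiple of $v_x=\sqrt{q_x}\,e^{-s_x/2}\mathbf 1_{S_x}$. The squared distance from $\sqrt{q_x}$ to the line through $v_x$ is $1-\langle\sqrt{q_x},\sqrt{p_x}\rangle^2$. Therefore

$$H^2(q_x,p_x)\le1-\langle\sqrt{q_x},\sqrt{p_x}\rangle^2\le\|\sqrt{q_x}-v_x\|^2\le\sum_tq_x(t)\min(1,s_x(t)^2),$$

where we used $|1-e^{-s/2}|\le|s|$ for $|s|\le1$. Averaging over $x$ gives $\operatorname{dist}(q,p)<\varepsilon$. □

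## 6 A Concrete Tamper-Detection Test

### 6.1 The Walk Test

Given $B\ge1$ and $\varepsilon,\delta\in(0,1)$, let $J$ be the least positive integer with $2^J\ge1100J^2B^2/\varepsilon^2$. Set

$$\eta^2=2^{-J-9},\qquad R=\lceil2^{J+5}/B^2\rceil .$$

Let $m$ be the least integer $m\ge32$ with

$$4J\,(2^{J+1}m+1)^{2d}\,e^{-m/16}\le\delta. \tag{3}$$

Then $J=O(\log(2B/\varepsilon))$ and $2^J=\Theta(J^2B^2/\varepsilon^2)$. It follows that $\eta=\Theta(\varepsilon/(BJ))$, $R=O(J^2/\varepsilon^2)$, and $m=O(dJ+d\log(2d)+\log(1/\delta))$.

**Detection rule.** For each $\ell=1,2,4,\dots,2^{J-1}$, sample $n_\ell=m2^J/\ell$ independent walks of length $\ell$. *Pass* the provider if there is a single $\theta\in\mathbb R^d$ under which at most $m/2$ walks of each length escape. Otherwise, *flag* it.

**Theorem 6 (Vocabulary-free detection).** *For every workload and every choice of features, keys and shortlists, the Walk Test has the following properties.*

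***(i) FPR.*** *Every $(B,\eta)$-untampered provider is flagged with probability at most $\delta$.*

***(ii) TPR.*** *Every covered $\varepsilon$-tampered provider is flagged with probability at least $1-\delta$.*

***(iii) Cost.*** *For every provider, the expected number of queries is at most*

$$Jm2^J(W+1+2RK)=\widetilde O\left(\Big(d+\log\frac1\delta\Big)B^2\Big(\frac W{\varepsilon^2}+\frac K{\varepsilon^4}\Big)\right),$$

*where $\widetilde O$ hides only logarithms of $B/\varepsilon$ and $d$. If each answer comes with its exact log-probability under $q_x$, the term involving $K$ disappears.*

*Proof.* **(i)** Under the $\theta$ of Lemma 4, a walk of length $\ell$ escapes with probability at most

$$\ell2^{-J}\Big(\frac{54}{512}+\frac18\Big)\le\frac{\ell2^{-J}}4 .$$

The number of escapes at each length is thus binomial with mean at most $m/4$. It exceeds $m/2$ with probability at most $e^{-m/12}$. A union bound and (3) finish the proof.

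**(ii)** We use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of events with growth function $\Pi$, and empirical frequencies $P_n$ from $n$ independent draws from $P$,

$$\Pr\Big(\exists E:\ P(E)-P_n(E)>s\sqrt{P(E)}\Big)\le4\,\Pi(2n)\,e^{-ns^2/4}.$$

The sum $Y_\ell(g_\theta)$ is affine in $\theta$. The families $\{Y_\ell(g_\theta)>4B\}$ and $\{Y_\ell(g_\theta)<-4B\}$ therefore each have VC dimension at most $d$. So the escape events satisfy $\Pi(2n)\le(2n+1)^{2d}$.

Apply the inequality with $n=n_\ell$ and $s=\frac12\sqrt{\ell2^{-J}}$, so that $ns^2/4=m/16$. By (3), the following holds with probability at least $1-\delta$, simultaneously for all $\theta$ and all tested lengths: an escape probability above $\ell2^{-J}$ produces more than $m/2$ escapes.

Suppose this holds and the provider passes with parameter $\theta$. Then $g_\theta$ satisfies the hypothesis of Theorem 2 with $\tau=4B$. For the resulting table $b$, equation (2) gives

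$$\mathbb E\min(1,w^2)\le2\,\mathbb E\min\big(1,(g_\theta-\nabla b)^2\big)+2\,\mathbb E\zeta^2\le\frac{544J^2B^2}{2^J}+\frac{B^2}{4\cdot2^J}<\frac{\varepsilon^2}2 .$$

By Lemma 5, the provider is not $\varepsilon$-tampered, a contradiction.

**(iii)** The test samples $Jm2^J$ edges, so Lemma 3 applies. Exact log-probabilities replace the estimates at no cost and make $\zeta=0$. □

*Remark.* The sets $X_v$ can be indexed in one offline pass over the workload and reused across providers. The search for $\theta$ ranges over an arrangement of $O(m2^J)$ hyperplanes, so it takes polynomial time for fixed $d$.

For the usual decoders, the user does not need to trust a bound on the bias. Call a standard configuration **top-keeping** if every mask contains a token of highest score. This holds for top-$k$, top-$p$, min-$p$, and any other rule that keeps an initial segment of the tokens sorted by score.

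**Corollary 7 (Arbitrary biases and watermarks).** *Let $\kappa(x,t)=(\chi(x),t)$ for any known function $\chi$, and let $A\ge1$. For some $B=O(A+\log(2W/\varepsilon))$, the Walk Test has FPR at most $\delta$ on every top-keeping configuration with $|\theta\cdot\phi|\le A$, whatever its table $b$. For fixed $d$ and $\delta$, its cost is $WA^2\varepsilon^{-4}\operatorname{polylog}(AW/\varepsilon)$.*

*Proof.* Subtracting a constant from a row $b(\chi,\cdot)$ does not change the configuration, so assume every row has maximum zero. The highest score in each context is then at least $-A$, and a token attaining it is kept. Hence $q_x(t)\le e^{2A+b(\kappa(x,t))}$, and

$$\Pr\big(t\in L_x,\ |b(\kappa(x,t))|>B\big)\le We^{2A-B}.$$

This is at most $\eta^2$ once $B\ge2A+\ln(W/\eta^2)$. Since $\ln(1/\eta^2)=O(\log(2B/\varepsilon))$, a value of $B$ of the stated size suffices. □

### 6.2 On Adversarial Spoofing

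Appendix F of Anonymous (2026) argues, under coverage and regularity assumptions, that passing every Temperature Test exactly forces a provider into the form (1). Theorem 6 gives the approximate form of that conclusion from one finite test. A covered stateless provider that passes with probability above $\delta$ is within $\varepsilon$ of a standard configuration.

Statelessness cannot simply be dropped. In Appendix A.3 we construct a random $q$ that is $\frac1{40}$-tampered with probability at least $0.99$. Its distributions $q_x$ are independent, and their means form a standard configuration $p$ with zero bias. Suppose a provider answers the first query on each context from $q$, and all repeats from $p$. Averaged over $q$, its transcript has exactly the honest law, for any number of queries.

## 7 Limits of Detection

Here a test may be adaptive, has a fixed query budget, and errs with probability at most $1/3$. By Markov's inequality, the Walk Test can be given such a budget at a constant-factor cost.

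**Theorem 8.** *Each bound below holds for some expected model and workload, with $\phi=z$ and top-$W$ shortlists. It holds even if the provider never leaves the shortlists and each query reveals all of $q_x$. In (i)–(iii), $\kappa(x,t)=t$.*

***(i) Rank.*** *Let $W\ge2$ and $\varepsilon\le1/60$. Passing all standard configurations with $|b|\le1$ and flagging all $\varepsilon$-tampered ones requires $\Omega(W/\varepsilon^2)$ queries.*

***(ii) Bias.*** *Let $W=2$ and $\varepsilon=1/40$. For large $B$, the guarantees of Theorem 6(i)–(ii) require $\Omega\big((B^2/\log B)^{2/3}\big)$ queries.*

***(iii) Masks.*** *There is a constant $\varepsilon_0>0$ such that the following holds for $W=2$ and arbitrarily large $V$. Passing all greedy decoders with $\theta=1$ and $|b|\le2$, and flagging everything $\varepsilon_0$-far from all top-keeping configurations with $\theta>0$, requires $(\log V)^{1/4-o(1)}$ queries.*

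***(iv) Two tables.*** *Add a second term $b'(\kappa'(x,t))$ to the score in (1). For arbitrarily small $\varepsilon$ there are keys $\kappa,\kappa'$, with $W=2$ and $B=O(\varepsilon^{-1/10})$, for which the following holds. Passing all two-table configurations with $|b|,|b'|\le B$, and flagging everything $\varepsilon$-far from all two-table configurations, requires $\exp(\Omega(\varepsilon^{-1/5}))$ queries.*

The proof is deferred to Appendix A.

*Remark.* For fixed $B$ and $d$, part (i) shows that the Walk Test is optimal up to logarithms when log-probabilities are available, and also when $2\le K\le W\varepsilon^2$.

*Remark.* The Walk Test certifies the relative probabilities of the tokens that are served. It does not certify which tokens are withheld. In particular, every deterministic provider has the form (1). Part (iii) shows that no cost depending only on $W$, $B$ and $\varepsilon$ can remove this limitation.

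*Remark.* Tables merge into one when one key determines the other, as with a logit bias and a green-list watermark. Part (iv) shows that without such nesting, a polynomial bound can fail.

## 8 Conclusion

A user can detect every substantial departure from the standard class without learning the hidden decoder. The cost depends on how deep in the expected ranking the provider samples and on how strongly it biases those tokens. It does not depend on how many hidden biases there are.

Several questions remain. The exponent of $B$ lies between $4/3$ and $2$. When only tokens are returned, the exponent of $1/\varepsilon$ lies between $2$ and $4$. We have run no experiments, and practical use would require much smaller constants.

## A Deferred Proofs

All workloads below are uniform. Since a query reveals $q_x$, we may assume that no context is queried twice. We use the existence of finite bipartite graphs with any two prescribed degrees, each at least $2$, and arbitrarily large girth (Füredi et al., 1995).

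### A.1 Two Lemmas

**Lemma 9.** *Let $\phi=z$ and $\kappa(x,t)=t$. Consider $M\ge1000V$ contexts, each served on a fixed pair of tokens with equal expected logits. Suppose the served log-odds are independent and symmetric, and each lies in $[1/2,2]$ with probability at least $1/4$. Then with probability at least $1-e^{-M/64}$, every standard $p$ has $H^2(q_x,p_x)\ge1/200$ on at least $M/8$ of these contexts.*

*Proof.* Ordering the tokens by $b$, with ties broken arbitrarily, orients the $M$ pairs acyclically. An acyclic orientation is determined by its out-degrees, so there are at most $\binom{M+V}V\le e^{M/64}$ of them.

Call a pair *contrary* if its served log-odds in favour of the lower token lie in $[1/2,2]$. A fixed orientation has fewer than $M/8$ contrary pairs with probability at most $e^{-M/32}$. Take a union bound over orientations.

On a contrary pair, $q_x$ gives the higher token a probability in $[0.11,0.38]$. A standard $p_x$ either masks that token or makes it at least as likely as the lower one. In both cases the total variation distance is at least $1/10$, so $H^2\ge1/200$. □

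The next lemma is an elementary form of the Gaussian distinguishing bound of Aaronson and Ambainis (2015).

**Lemma 10.** *There is a constant $c>0$ with the following property. Let $y$ be a centred Gaussian vector with unit variances and pairwise correlations at most $\lambda\le1$ in absolute value. An algorithm that adaptively reads $n\le c\lambda^{-2/3}$ coordinates distinguishes $y$ from a standard Gaussian vector with advantage at most $1/10$.*

*Proof.* Let $a$ be the vector of answers so far, and let $\Sigma$ be the covariance matrix of those coordinates of $y$. Its eigenvalues are at least $1-n\lambda\ge1/2$. The next coordinate has conditional mean $u^\top\Sigma^{-1}a$ and conditional variance $1-u^\top\Sigma^{-1}u$, where $\|u\|^2\le n\lambda^2$.

Under the standard Gaussian law, $\mathbb E\|a\|^2\le n$. Each answer therefore contributes $O(n^2\lambda^2)$ to the relative entropy of the standard transcript with respect to the correlated one. The total is $O(n^3\lambda^2)$, and Pinsker's inequality applies. □

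### A.2 Proof of Theorem 8(i)

Put $\gamma=3200\varepsilon^2$ and $n=\lfloor W/(10\gamma)\rfloor$. Take a bipartite graph between contexts and tokens with context degree $W$, token degree at least $2000W/\gamma$, and girth greater than $2n$. Let $z_x$ be $0$ on the neighbours of $x$, which form $L_x$, and $-1$ elsewhere.

Each context is independently *live* with probability $\gamma$. A live context is served on a uniformly random pair $\{t,t'\}\subseteq L_x$, with log-odds $b(t')-b(t)$. Any other context returns a fixed token of $L_x$. In the honest case, $b$ is one table of independent uniform bits. In the tampered case, each context uses its own independent table.

There are at least $2000V/\gamma$ contexts. Except with probability less than $0.001$, the live ones make up at least a $\gamma/2$ fraction. By Lemma 9, with probability at least $0.99$ the tampered case has squared distance at least $(\gamma/2)/1600=\varepsilon^2$ from every standard configuration.

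Let $k_i$ count the tokens of the $i$th queried shortlist that occur in earlier queried shortlists. The queried contexts and their tokens form a forest, and the $i$th query changes its number of components by $1-k_i$. Hence $\sum_{i\le n}k_i\le n$.

Given the past, the $i$th context is live and uses one of these $k_i$ tokens with probability at most $2\gamma k_i/W$. Until this happens, every bit used is fresh, so the two cases can be coupled to give identical answers. The distinguishing advantage is at most $2\gamma n/W\le1/5$. Thus $n$ queries do not suffice. □

### A.3 Proof of Theorem 8(ii)

We use the mod-2 homology cover, whose geometry was exploited by Arzhantseva et al. (2012). Let $G_0$ be a $2000$-regular graph with edge set $E_0$ and large girth $\Gamma$. For each $s\in\mathbb F_2^{E_0}$ and each edge $e=vv'$, join $(v,s)$ to $(v',s+\mathbf 1_e)$. Let $G$ be a connected component of the resulting graph.

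The tokens are the vertices of $G$, and the contexts are its $1000V$ edges. Each context has logit $0$ on its two endpoints and $-1$ elsewhere, and is served on its endpoints.

In the tampered case, the log-odds are independent standard Gaussians. Lemma 9 shows that $q$ is $\frac1{40}$-tampered with probability at least $0.99$.

For the honest case, put

$$\sigma^2=\frac{B^2}{2\ln(400/\eta^2)}=\Theta\Big(\frac{B^2}{\log B}\Big),\qquad r=1-\frac1{2\sigma^2}.$$

Let $b(v,s)=\Psi(s)$, where $\Psi$ is centred Gaussian with covariance $\sigma^2r^{|s+s'|}$ and $|\cdot|$ is Hamming weight. This kernel is a tensor product of positive definite $2\times2$ matrices. The expected fraction of edges having an endpoint with $|b|>B$ is at most $4e^{-B^2/(2\sigma^2)}=\eta^2/100$. So this configuration is $(B,\eta)$-untampered with probability at least $0.99$.

Its log-odds have variance $2\sigma^2(1-r)=1$. By the product form of the kernel, two edges lying over different edges of $G_0$ have covariance at most $\sigma^2(1-r)^2=1/(4\sigma^2)$ in absolute value.

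Two distinct edges lying over the same edge of $G_0$ have endpoints $(v,s)$ and $(v,s')$ with $s\ne s'$. Since $G$ is connected, $s+s'$ is a nonempty subgraph of $G_0$ with even degrees, so $|s+s'|\ge\Gamma$. Their covariance is therefore at most $r^{\Gamma-1}$ in absolute value, which is below $1/(4\sigma^2)$ for large $\Gamma$. Lemma 10 now gives the lower bound $\Omega(\sigma^{4/3})$. □

### A.4 Proof of Theorem 8(iii)

Belovs and Blais (2016) prove that, for some constant $\varepsilon_1>0$, distinguishing monotone functions $f:\{0,1\}^n\to\{0,1\}$ from those $\varepsilon_1$-far from monotone requires $n^{1/4-o(1)}$ adaptive queries.

Use a token $t_u$ for each $u\in\{0,1\}^n$, and one more token $t_*$. Each $u$ has three contexts, in which all unlisted logits equal $-10$.

- In $x_u^+$ and $x_u^-$, the token $t_u$ has logit $0$, and $t_*$ has logit $+1$ and $-1$ respectively. The provider returns $t_u$ if $f(u)=1$, and $t_*$ otherwise.
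- In $y_u$, the token $t_u$ has logit $1$, and each $t_v$ with $v<u$ has logit $0$. The provider returns $t_u$.

Each query can be simulated with at most one query to $f$. If $f$ is monotone, the provider is the greedy decoder with $\theta=1$, $b(t_u)=4f(u)-2$ and $b(t_*)=0$.

Conversely, suppose the provider is at distance less than $\varepsilon_0=\sqrt{\varepsilon_1/12}$ from a top-keeping $p$ with $\theta>0$. A token without highest score has probability at most $1/2$ under $p_x$, so returning it gives $H^2>1/4$. Call $u$ *good* if all three of its contexts return a token of highest score. Less than a $12\varepsilon_0^2=\varepsilon_1$ fraction of the points fail to be good.

If $v<u$ were both good, with $f(v)=1$ and $f(u)=0$, then the contexts $x_v^+$, $x_u^-$ and $y_u$ would give

$$b(t_v)\ge b(t_*)+\theta,\qquad b(t_*)-\theta\ge b(t_u),\qquad b(t_u)+\theta\ge b(t_v).$$

These sum to $\theta\le0$, a contradiction. So $f$ is monotone on the good points, and its restriction to them extends to a monotone function. Hence $f$ is not $\varepsilon_1$-far from monotone. The claim follows because $V=2^n+1$. □

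### A.5 Proof of Theorem 8(iv)

We reduce from Gaussian Forrelation (Aaronson and Ambainis, 2015), writing a circuit as a sparse linear system in the spirit of Harrow et al. (2009).

**Construction.** Use two tokens with zero logits. By choosing its four keys, we can give an unmasked context any log-odds of the form $b(i)-b(j)+b'(i')-b'(j')$. Reserve a key $0$. Adding a constant to a table changes nothing, so we may assume $b(0)=b'(0)=0$.

Let $k$ be large, $N=4^k$ and $\varepsilon=k^{-5}$. Let $U$ be the orthogonal $N\times N$ Walsh–Hadamard matrix. It is computed in $k$ rounds, each applying the orthogonal $4\times4$ Hadamard matrix to $N/4$ disjoint quadruples. Each application uses eight additions or subtractions and four halvings. Every gate is an equation $y_i+y_j-y_l=0$ among wire values, possibly with $i=j$.

We create the following contexts, at most $9kN$ in total. In each, the provider serves the target as its log-odds.

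| One context for each | Log-odds in terms of the tables | Target |
|---|---|---|
| gate | $b(i)+b'(j)-b(l)$ | $0$ |
| wire $i$ | $b(i)-b'(i)$ | $0$ |
| input wire $i$ | $b(i)$ | $u_i$ |
| output wire $i$ | $b(i)$ | $v_i$ |

Let $u$ be a standard Gaussian vector. In the honest case $v=Uu$, and both tables equal the wire values. These are $O(kN)$ centred Gaussians of variance at most $4$, so all are $O(\sqrt k)$ with probability at least $0.99$. In the tampered case, $v$ is an independent standard Gaussian vector.

The entries of $U$ are $\pm2^{-k}$. By Lemma 10, distinguishing the two cases takes $\Omega(2^{2k/3})$ queries.

**The tampered case is far.** For any two tables, let $e$ be the vector of differences between the second and third columns above. Within one quadruple, the output values of $b$ equal the Hadamard transform of its input values, plus bounded linear combinations of $O(1)$ entries of $e$. Each entry affects $O(1)$ quadruples. All rounds are orthogonal, so summing their errors and applying Cauchy–Schwarz gives

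$$v-Uu=Qe$$

for a fixed matrix $Q$ with $\|Q\|=O(\sqrt k)$.

With probability $1-o(1)$, at most $N/k$ targets exceed $\ln k$ in absolute value. Suppose this holds and some two-table configuration is within $\varepsilon$ of the provider. By Markov's inequality, at most $9N/k$ contexts have $H^2>k^{-8}$.

In every remaining context, both served probabilities are at least $1/(k+1)$, and the total variation error is at most $\sqrt2\,k^{-4}$. So neither token is masked, and $|e_x|=O(k^{-3})$. These contexts contribute a vector of norm $O(\sqrt k\cdot k^{-3}\sqrt{kN})=o(\sqrt N)$ to $Qe$.

Thus $v-Uu$ lies within $o(\sqrt N)$ of the span of at most $10N/k$ columns of $Q$. There are $e^{O(N\log k/k)}=e^{o(N)}$ such spans. But $v-Uu$ has law $\mathcal N(0,2I)$. By the chi-squared lower tail bound, it lies within $\sqrt N/2$ of a fixed subspace of dimension at most $N/2$ with probability $e^{-\Omega(N)}$. A union bound shows that the tampered case is $\varepsilon$-far with probability $1-o(1)$. Substituting $k=\varepsilon^{-1/5}$ proves the claim. □
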